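\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Worst-Case Elimination for Sequentially Splitting a Time Series into $k$ Channels with Minimum $L_1$ Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu extract the envelopes of a time series of length $T$ by splitting it into two channels of minimum total $L_1$ drift. Their elimination theorem gives an efficient algorithm for several random inputs, but its worst-case time is quadratic. We prove an elimination theorem for every number $k$ of channels and every input. Each surviving sample owns an interval of the real line, it can be eliminated exactly when this interval vanishes, and at most $(4k-3)T$ pieces are ever cut from the intervals. As a consequence, the exact optimum of every prefix can be maintained deterministically in $O(k^4\log T)$ amortized time per sample. The same bound holds for the work function algorithm for $k$ servers on the line. For the original two channels, we obtain $O(1)$ amortized time per sample.
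\end{abstract}

\section{Introduction}

\subsection{Extrema Analysis by Splitting}
Envelope extraction, peak detection and clustering usually require a window length or a threshold. The work in \cite{gg} avoids such parameters by dividing the samples between two channels so that the sum of their $L_1$ drifts is minimum. Its algorithm is sequential and keeps one class of splits for each past sample. Its main theorem states that the class of a sample can be dropped once the signal steps across the value of that sample. The expected time per sample is then $O(\log T)$ for i.i.d.\ inputs and $O(\sqrt T)$ for symmetric random walks.

This result has two limitations. First, nothing is eliminated on the input $x_t=t$, so the total time can be $\Theta(T^2)$. Second, the rule fails for three channels. In the series $1,0,2,0,2,\ldots$, the signal crosses the first sample repeatedly, yet that sample ends a channel in every split of zero drift.

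\subsection{Batch Algorithms}
Splitting into $k$ channels is the offline $k$-server problem \cite{mms} on the line, with free initial positions. Minimum-cost flow solves it in $O(kT^2)$ time \cite{ckpv}, and the almost-linear flow algorithm of \cite{chen} applies to bounded integer data. The work in \cite{rss} calls the problem $k$-sequence partitioning and solves it, even in the plane, in $\tilde O(\min\{kT,T^{1.8}\log\Delta\})$ time, where $\Delta$ is the spread. These methods receive the whole series and solve one instance.

\subsection{Sequential Algorithms}
A sequential method has to account for every possible continuation. The required information is the work function, which also drives the $k$-competitive online algorithm for $k$ servers; see \cite{bk} for the line and \cite{ckz} for all metrics. One can tabulate this function over configurations of past samples, or solve a network problem on all past samples at each step. Raghvendra and Sowle \cite{rs} reduce the latter to one shortest path computation; see also the discussion in \cite{cc}. In both approaches, a step can take time at least linear in the number of past samples.

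For $k=2$ on the line, $O(\log T)$ time per step by range minimum queries is folklore \cite{atcoder}. For $k\ge3$, we know of no earlier exact sequential method with polylogarithmic time per step.

\subsection{Exchange and Pl\"ucker Relations}
We use several known ideas. The exchange property of work functions is the quasiconvexity of \cite{kp}, or equivalently the valuated matroid axiom \cite{dw}. Work functions are represented by determinants in \cite{ckz}. On the line the determinants can be made positive, which yields the tropical Pl\"ucker relations studied in \cite{sw,dkk}. Storing a solution of these relations on a triangulation, and changing the triangulation by the octahedron recurrence, comes from \cite{ktw,fg}. Such changes are rotations of a search tree \cite{stt}. Descending a tree until a simple deferred update applies is the technique known as segment tree beats. What we add is a test for deferring the update of a work function, and a linear bound on the changes that make the test fail.

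\subsection{Contributions and Organization}
All our results are deterministic and hold for every real input.
\begin{itemize}
\item Theorem \ref{thm:main} gives a necessary and sufficient condition for eliminating a sample, for every $k$. It also bounds the total number of changes to the survivors by $(4k-3)T$. The rule of \cite{gg} is a special case.
\item Theorem \ref{thm:time} maintains the work function and the optimum of every prefix in $O(k^4T\log T)$ total time. For fixed $k\ge3$, this replaces at least quadratic time by near-linear time.
\item Proposition \ref{prop:two} solves the problem of \cite{gg}, for all prefixes, in optimal $O(T)$ time.
\end{itemize}
Section \ref{sec:form} defines the problem. Section \ref{sec:method} develops the algorithm and the elimination theorem. Section \ref{sec:analysis} derives the running times, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}
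Real samples $x_1,\ldots,x_T$ arrive one at a time, where $T\ge\max(k,2)$. Arithmetic operations and comparisons have unit cost.

The \emph{labels} at time $t$ are the sample indices $1,\ldots,t$ and the $k$ \emph{heads} $1-k,\ldots,0$. For a sample $\tau$, let $\ell(\tau,y)=|x_\tau-y|$. We treat two versions together. In the \emph{free} version, $\ell(\tau,y)=0$ for every head. In the \emph{anchored} version, each head has a given position $x_\tau$, and $\ell(\tau,y)=|x_\tau-y|$.

A \emph{split} partitions the labels into $k$ channels with one head each. Its \emph{drift} is the sum of $\ell(\tau,x_u)$ over all pairs $\tau<u$ that are consecutive in a channel. Its \emph{class} is the set of the last labels of its channels. Let $\omega_t(B)$ be the least drift in class $B$ at time $t$, or $\infty$ if there is no such split. We want to maintain
\[
L_t=\min_B\omega_t(B).
\]
The free version with $k=2$ is the problem of \cite{gg}.

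We write $B-\tau+\sigma$ for replacing one element of a set or multiset, and $y^j$ for $j$ copies of $y$. Commas in an argument denote multiset union. The \emph{work function} is the symmetric function
\[
w_t(y_1,\ldots,y_k)=\min_{\tau_1,\ldots,\tau_k\text{ distinct}}\Big[\omega_t(\{\tau_1,\ldots,\tau_k\})+\sum_{i=1}^k\ell(\tau_i,y_i)\Big].
\]
It is $1$-Lipschitz in each argument, and its minimum is $L_t$. By the triangle inequality, $w_t(Y)$ is the least total movement of $k$ points that visit $x_1,\ldots,x_t$ in order and end at $Y$. The points start anywhere in the free version, and at the anchors otherwise.

Let $r=x_{t+1}$. Considering the channel that receives $r$ gives
\begin{align}
\omega_{t+1}(A\cup\{t+1\})&=\min_{e\le t,\ e\notin A}\big[\omega_t(A\cup\{e\})+\ell(e,r)\big],\label{eq:class}\\
w_{t+1}(Y)&=\min_{y\in Y}\big[w_t(Y-y+r)+|y-r|\big].\label{eq:step}
\end{align}
If $p<y<q$ and no anchor or sample up to time $t$ lies in $(p,q)$, then
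\begin{equation}
w_t(S,y)=\min\big\{w_t(S,p)+y-p,\ \ w_t(S,q)+q-y,\ \ w_t^{(k-1)}(S)\big\}.\label{eq:gap}
\end{equation}
Indeed, the channel sent to $y$ ends at or below $p$, ends at or above $q$, or is a lone free head. The last term occurs only in the free version. There, $w^{(j)}_t$ is the work function for $j$ channels, with $w^{(0)}_0=0$ and $w^{(0)}_t=\infty$ for $t>0$.

\begin{lemma}[Exchange, cf.\ \cite{kp}]\label{lem:exchange}
(a) If $\omega_t(B)$ and $\omega_t(B')$ are finite and $\tau\in B\setminus B'$, then some $\sigma\in B'\setminus B$ satisfies
\[
\omega_t(B-\tau+\sigma)+\omega_t(B'-\sigma+\tau)\le\omega_t(B)+\omega_t(B').
\]
(b) For $k$-multisets $Y,Y'$ and $y\in Y$, some $y'\in Y'$ satisfies
\[
w_t(Y-y+y')+w_t(Y'-y'+y)\le w_t(Y)+w_t(Y').
\]
\end{lemma}
\begin{proof}
A split of class $B$ is a bipartite perfect matching between the labels outside $B$ and a copy of $\{1,\ldots,t\}$, in which each sample is matched to an earlier label, its predecessor. Take optimal matchings for $B$ and $B'$. Both cover the whole second side, so the alternating path from $\tau$ ends at a label $\sigma\in B'\setminus B$. Swapping the two matchings along this path preserves their total cost, which proves (a).

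Similarly, $w_t(Y)$ is the least cost of matching all labels to the disjoint union of $\{1,\ldots,t\}$ and $Y$. Regard $Y$ and $Y'$ as disjoint. The alternating path from $y$ ends at some $y'\in Y'$, and the same swap proves (b).
\end{proof}

\section{Methodology}\label{sec:method}

\subsection{Path Tracking with Small Tables}
On the line, the values of the work function satisfy an identity that lets us store few of them.

\begin{lemma}\label{lem:plucker}
For $a\le b\le c\le d$ and any multiset $S$ of size $k-2$, the function $v=w_t$ satisfies
\begin{equation}
v(S,a,c)+v(S,b,d)=\min\big\{v(S,a,b)+v(S,c,d),\ \ v(S,a,d)+v(S,b,c)\big\}.\label{eq:plucker}
\end{equation}
\end{lemma}
\begin{proof}
List the samples, the anchors, the points of $S$ and $a,b,c,d$, each $k+2$ times, as $\xi_1\le\cdots\le\xi_N$. Call the indices \emph{slots}, and place $k$ identical tokens on distinct slots. Any initial placement is allowed in the free version. In the anchored version, we fix one placement on the anchors.

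For adjacent slots $i,i'$, the instruction $i\to i'$ permits, but does not force, a token at $i$ to move to $i'$ at cost $|\xi_i-\xi_{i'}|$, provided $i'$ is empty. A \emph{round} repeats the list of all these instructions $kN$ times. In one round, any placement can reach any other at the cost of the sorted matching, which is the least possible. Indeed, the rightmost token that must move right is never blocked, nor is the leftmost token that must move left, and at most $kN$ moves are needed.

For each $u\le t$, fix a slot $i_u$ at $x_u$. Run $t+1$ rounds, and after round $u\le t$ subtract $\Lambda$ from the cost if $i_u$ is occupied. For large $\Lambda$, the least cost of an execution ending on the slot set $J$ is $w_t(\xi_J)-t\Lambda$.

Now take a $k\times N$ matrix whose maximal minors $\Delta(J)$ are positive on the allowed initial placements and zero elsewhere. A Vandermonde matrix or a coordinate matrix will do. For each instruction $i\to i'$, add $\epsilon^{|\xi_i-\xi_{i'}|}$ times column $i$ to column $i'$. After round $u\le t$, multiply column $i_u$ by $\epsilon^{-\Lambda}$.

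An instruction changes $\Delta(J)$ only if $i'\in J$ and $i\notin J$. It then adds $\epsilon^{|\xi_i-\xi_{i'}|}\Delta(J-i'+i)$, with a plus sign because the columns are adjacent. Hence the final $\Delta(J)$ is a sum of positive multiples of $\epsilon^{\text{cost}}$ over all executions ending at $J$. Choose distinct slots for $S,a,b,c,d$, with the last four in increasing order. The three-term Pl\"ucker identity reads
\[
\Delta(S,a,c)\Delta(S,b,d)=\Delta(S,a,b)\Delta(S,c,d)+\Delta(S,a,d)\Delta(S,b,c).
\]
No terms cancel, so comparing the lowest exponents of $\epsilon$ gives \eqref{eq:plucker}.
\end{proof}

The \emph{table} of a function $v$ of $j$-multisets on a set $P$ lists its values on all $j$-multisets from $P$. For $|P|=3$ it has $O(j^2)$ entries. If $v$ satisfies \eqref{eq:plucker}, then so does the function $v(\cdot,r)$ of $(j-1)$-multisets.

\begin{lemma}\label{lem:tables}
Let $v$ be a function of $j$-multisets that satisfies \eqref{eq:plucker}.

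(a) Suppose one of $c,r$ lies in $[a,b]$ and the other lies outside $(a,b)$. From the table of $v$ on $\{a,b,c\}$ and that of $v(\cdot,r)$ on $\{a,b\}$, we can compute the table of $v(\cdot,r)$ on $\{a,b,c\}$ in $O(j^2)$ time.

(b) Let $a<b<c<d$. From the tables of $v$ on $\{a,b,c\}$ and $\{a,c,d\}$, we can compute those on $\{a,b,d\}$ and $\{b,c,d\}$ in $O(j^3)$ time, and conversely.
\end{lemma}
\begin{proof}
In every ordering allowed in (a), relation \eqref{eq:plucker} gives
\[
v(S,c,r)=\min\{v(S,a,c)+v(S,b,r),\ v(S,b,c)+v(S,a,r)\}-v(S,a,b).
\]
We fill the table in order of increasing multiplicity of $c$.

For (b), we fill the table on all four points in order of the total multiplicity of $b$ and $d$. Entries that omit $b$ or $d$ are given. Any other entry has the form $v(S,b,d)$, and \eqref{eq:plucker} expresses it through earlier entries. The converse uses $a,c$ in place of $b,d$.
\end{proof}

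We keep an AVL tree whose keys include all anchors and all sample values seen so far. Two sentinels $\pm H$ enclose all points. If no bound is known, $H$ is a formal large number, and values $\alpha+\beta H$ are compared by $\beta$ first. The root has \emph{window} $[-H,H]$. A node with key $c$ and window $[p,q]$ gives its children the windows $[p,c]$ and $[c,q]$, and it represents the table of $w_t$ on $\{p,c,q\}$. A rotation is exactly the operation in Lemma \ref{lem:tables}(b).

Suppose the tables of $v$ are known on a connected set of nodes that contains the root and the key $r$. The table of $v(\cdot,r)$ at the node with key $r$ is part of its table of $v$. From there we can \emph{spread} $v(\cdot,r)$ to the other nodes, at cost $O(k^2)$ per node, by Lemma \ref{lem:tables}(a). Indeed, a child with window $[a,b]$ shares $a,b$ with its parent. When we move up from $r$, the point $r$ is in $[a,b]$ and the new point is outside. When we move down, the new point is inside and $r\notin(a,b)$. Once a node has the table of $w_t(\cdot,r)$, equation \eqref{eq:step} gives its table of $w_{t+1}$ in $O(k^2)$ time.

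\subsection{Deferred Updates}
A new sample can change every table. We now identify windows in which the change is described by two numbers.

\begin{definition}
Let $u$ be a function of sorted tuples $y_1\le\cdots\le y_k$ from a set $I\subset\mathbb R$. If $u(y_1,\ldots,y_k)=y_1+g(y_2,\ldots,y_k)$ for some $g$, we define
\[
\Theta u(y_1,\ldots,y_k)=g(y_1,\ldots,y_{k-1})-y_k .
\]
\end{definition}

Each of $u$ and $\Theta u$ determines $g$, so $\Theta$ is an injective partial map. Thus, for all integers $s,s'$, we have $\Theta^{s'}\Theta^su=\Theta^{s+s'}u$ whenever the left side is defined. Where defined, these powers commute with adding a constant and with restricting $I$. If $p=\min I<q=\max I$ and $0\le s\le k$, induction gives
\begin{align*}
\Theta^su(Y)&=u(p^s,y_1,\ldots,y_{k-s})-sp-(y_{k-s+1}+\cdots+y_k),\\
\Theta^{-s}u(Y)&=u(y_{s+1},\ldots,y_k,q^s)+sq+(y_1+\cdots+y_s).
\end{align*}
In particular, $\Theta^{\pm k}u$ equals a constant $\mp\sum_iy_i$, so $\Theta^{\pm(k+1)}u$ is never defined. Hence any defined power can be applied to a three-point table in $O(k^2)$ time.

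For $r=x_{t+1}$, let
\[
D_t(y)=w_t(y^k)-w_t(y^{k-1},r).
\]

\begin{lemma}\label{lem:skip}
Let $p<q$ and $r\notin(p,q)$, and suppose that
\begin{equation}
|D_t(q)-D_t(p)|=q-p.\label{eq:test}
\end{equation}
Then $w_{t+1}=\Theta^sw_t+\gamma$ on multisets from $[p,q]$, where $(s,\gamma)$ is given by
\[
\begin{array}{c|cc}
 & r\le p & r\ge q\\ \hline
D_t(q)>D_t(p) & (0,\ p-r-D_t(p)) & (1,\ p+r-D_t(p))\\
D_t(q)<D_t(p) & (-1,\ -q-r-D_t(q)) & (0,\ r-q-D_t(q))
\end{array}
\]
\end{lemma}
\begin{proof}
Let $G(y,Z)=w_t(Z,y)-w_t(Z,r)$, which is $1$-Lipschitz in $y$. For $p\le y\le z\le z'\le q$ and either position of $r$, Lemma \ref{lem:plucker} gives
\[
w_t(S,y,z')+w_t(S,z,r)\le w_t(S,y,z)+w_t(S,z',r).
\]
So $G(y,Z)$ is nonincreasing in each element of $Z$ on $[y,q]$. For $y\in[p,q]$ and $Z$ in $[y,q]$, it follows that
\[
D_t(q)-(q-y)\le G(y,q^{k-1})\le G(y,Z)\le G(p,Z)+y-p\le D_t(p)+y-p.
\]
If $D_t(q)-D_t(p)=q-p$, the two ends agree. Then, for sorted $Y$ in $[p,q]$,
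\begin{equation}
w_t(Y)=y_1+w_t(y_2,\ldots,y_k,r)+D_t(p)-p.\label{eq:up}
\end{equation}
If $D_t(q)-D_t(p)=p-q$, reflecting the line gives
\begin{equation}
w_t(Y)=w_t(y_1,\ldots,y_{k-1},r)+D_t(q)+q-y_k.\label{eq:down}
\end{equation}
By the Lipschitz property, the minimum in \eqref{eq:step} is attained at $y_1$ if $r\le p$, and at $y_k$ if $r\ge q$. Thus $w_{t+1}(Y)$ equals $w_t(y_2,\ldots,y_k,r)+y_1-r$ or $w_t(y_1,\ldots,y_{k-1},r)+r-y_k$, respectively. Comparison with \eqref{eq:up} and \eqref{eq:down} gives the four entries.
\end{proof}

Each node stores a table $u$ and a \emph{tag}, which is a pair of numbers. The invariant is that its true table is $\Theta^su+\gamma$, where $(s,\gamma)$ is the sum of the tags from the root to the node, inclusive. To \emph{push} a node whose proper ancestors have zero tags, we apply its tag to its table, add the tag to those of its children, and reset it to zero.

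In the free version, \eqref{eq:gap} refers to fewer channels. We therefore keep separate tables and tags for each of $w^{(1)}_t,\ldots,w^{(k)}_t$ in the same tree, starting from the single key $0$ with zero tables. In the anchored version, we start from a balanced tree on the anchors and compute its tables by sorted matching in $O(k^4)$ time. The sample $r=x_{t+1}$ is processed as follows.
\begin{enumerate}
\item Search for $r$ and push the nodes on the search path. If $r$ is absent, add a leaf and fill its tables by \eqref{eq:gap}, starting from the parent's entries for the two ends of the new window. Rebalance by Lemma \ref{lem:tables}(b).
\item Declare the nodes from the root to $r$ \emph{open}, and spread $w_t(\cdot,r)$ to them.
\item Consider each unopened child of an open node once, and test \eqref{eq:test} on its window. If the test holds, add the pair from Lemma \ref{lem:skip} to its tag. Otherwise push it, open it, spread $w_t(\cdot,r)$ to it, and consider its children in turn.
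\item Replace the table of each open node using \eqref{eq:step}.
\end{enumerate}
Steps 2--4 are run separately for each stored work function.

\begin{proposition}\label{prop:update}
The procedure preserves the invariant. It takes $O(k^3\log T+k^4)$ time, plus $O(k^2)$ each time a node is opened.
\end{proposition}
\begin{proof}
Step 1 pushes or creates $O(\log T)$ nodes with at most $k$ tables each. It makes at most two rotations, at cost $O(k^3)$ per stored function. The rotated nodes lie on the search path and have zero tags, so the other nodes keep their windows and tag sums.

In Step 3, the interior of a tested window does not contain $r$. The values $D_t(p)$ and $D_t(q)$ are read from the parent's tables of $w_t$ and $w_t(\cdot,r)$. If the test holds, Lemma \ref{lem:skip} applies to every table in the child's subtree. Powers of $\Theta$ compose by adding exponents, so the new tag is correct for all of them. Every remaining node is open and is updated in Step 4.
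\end{proof}

\subsection{Elimination for Any Number of Channels}
We now describe which samples survive and how they change. This will bound the number of opened nodes.

\begin{definition}
The \emph{score} of a class $B$ at time $t$ and level $y\in\mathbb R$ is the pair
\[
\Big(\omega_t(B)+\sum_{\tau\in B}\ell(\tau,y),\ \ \sum_{\tau\in B}2^{-\tau}\Big).
\]
Scores are added coordinatewise and compared lexicographically. Let $X_t(y)$ be the unique class of least score. The \emph{territory} of a label $\tau$ is $I_t(\tau)=\{y:\tau\in X_t(y)\}$.
\end{definition}

The first coordinate of the least score is $w_t(y^k)$. The map $X_t$ is determined by comparing finitely many piecewise linear functions. Hence it is constant on each of finitely many intervals covering $\mathbb R$, where single points count as intervals.

Let $B$ be a class with $\omega_t(B)<\infty$. A sample $\tau\in B$ is \emph{replaceable} in $B$ if some label $\sigma\notin B$ satisfies
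\[
\omega_t(B-\tau+\sigma)+\ell(\sigma,x_\tau)\le\omega_t(B),
\]
with $\sigma>\tau$ in case of equality. By the triangle inequality, the class $B-\tau+\sigma$ is then at least as good as $B$ for every continuation. This extends the pairwise test of \cite[Lemma 2]{gg}, with ties resolved in favor of later labels.

\begin{theorem}\label{thm:main}
The following hold for every $k$ and every input, in both versions.
\begin{enumerate}
\item[(i)] For each $y$, the class $X_{t+1}(y)$ is obtained from $X_t(y)$ by removing one label $e_t(y)$ and adding $t+1$. In particular, territories only shrink.
\item[(ii)] Unless $\tau$ is a free head, $I_t(\tau)$ is empty or is an interval containing $x_\tau$.
\item[(iii)] A sample $\tau\le t$ is replaceable in every class of finite drift that contains it if and only if $I_t(\tau)$ is empty.
\item[(iv)] Let $R_t$ be the number of \emph{runs} of $e_t$, that is, of maximal intervals on which it is constant. Then
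\[
\sum_{t=0}^{T-1}R_t\le(4k-3)T.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $X=X_t(y)$ and $X'=X_{t+1}(y)=A\cup\{t+1\}$. Let $B=A\cup\{e\}$ attain the minimum in \eqref{eq:class}. Suppose $\tau\in A\setminus X$, and take $\sigma\in X\setminus B$ from Lemma \ref{lem:exchange}(a). By \eqref{eq:class},
\[
\omega_{t+1}(X'-\tau+\sigma)+\omega_t(X-\sigma+\tau)\le\omega_{t+1}(X')+\omega_t(X).
\]
So the swap does not increase the sum of the two scores. This is impossible, since $X$ and $X'$ are unique minimizers. Hence $A\subset X$.

(ii) Let $\tau\in X_t(y)$, and let $y'$ lie between $x_\tau$ and $y$, inclusive. Suppose $\tau\notin X_t(y')$. Swap $\tau$ with the label $\sigma\in X_t(y')\setminus X_t(y)$ from Lemma \ref{lem:exchange}(a). Since
\[
\ell(\sigma,y)-\ell(\sigma,y')\le|y-y'|=\ell(\tau,y)-\ell(\tau,y'),
\]
the sum of the two scores again does not increase, a contradiction.

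(iii) Replaceability says exactly that some $B-\tau+\sigma$ has a smaller score than $B$ at level $x_\tau$. Let $X=X_t(x_\tau)$. If the territory is nonempty, then $\tau\in X$ by (ii), and $\tau$ is not replaceable in $X$. Otherwise $\tau\notin X$, and we apply Lemma \ref{lem:exchange}(a) to $B$ and $X$. The swap strictly increases the score of $X$, so it strictly decreases that of $B$.

(iv) We use a potential that compares the classes at neighboring levels. For a set $X$ of labels, let $h_X(\tau)=|\{\sigma\in X:\sigma<\tau\}|$. For $k$-sets $X,X'$, put $U=X\setminus X'$, $V=X'\setminus X$, $C=X\cap X'$ and $m=|U|=|V|$, and define
\[
\phi(X,X')=\sum_{\tau\in U}h_X(\tau)+\sum_{\tau\in V}h_{X'}(\tau)+\frac m2 .
\]

\emph{One pair of levels.} Remove $e$ from $X$ and $e'$ from $X'$, and add a common largest label to both. The addition does not affect $\phi$. Let $\delta$ be the change in $\phi$, and let $h=h_X(e)$ and $h'=h_{X'}(e')$. The terms of labels that remain in $U$ decrease by a total of $a=|\{\tau\in U:\tau>e\}|$. Those of labels that remain in $V$ decrease by a total of $a'=|\{\tau\in V:\tau>e'\}|$. Moreover,
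\[
h+a=h_C(e)+m\quad\text{if }e\in C,\qquad h'+a'=h_C(e')+m\quad\text{if }e'\in C.
\]
If $e=e'$, both identities apply, and
\begin{equation}
\delta=-a-a'\le-|a-a'|=-|h-h'|.\label{eq:same}
\end{equation}
If $e\ne e'$, there are four cases.
\begin{itemize}
\item If $e\in U$ and $e'\in V$, their terms disappear and $m$ drops by one. So $\delta\le-h-h'-\frac12$.
\item If $e\in U$ and $e'\in C$, then $e'$ takes the place of $e$ in $U$. Its term is at most $h_C(e')+m-1=h'+a'-1$. So $\delta\le-h+h'-1$.
\item If $e\in C$ and $e'\in V$, then symmetrically $\delta\le h-h'-1$.
\item If $e,e'\in C$, then $e'$ joins $U$, $e$ joins $V$, and $m$ grows by one. The new terms are at most $h'+a'-\mathbf 1[e<e']$ and $h+a-\mathbf 1[e'<e]$. So $\delta\le h+h'-\frac12$.
\end{itemize}
Let $\varepsilon=1$ if $e\in C$ and $\varepsilon=-1$ otherwise, and define $\varepsilon'$ from $e'$ in the same way. In all four cases,
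\begin{equation}
\delta\le\varepsilon h+\varepsilon'h'-\tfrac12.\label{eq:switch}
\end{equation}

\emph{All levels.} Fix $y_1<\cdots<y_n$ that meet every run of every $e_t$ with $t<T$, and let
\[
\Phi_t=\sum_{i=1}^{n-1}\phi\big(X_t(y_i),X_t(y_{i+1})\big).
\]
Then $\Phi_0=0$ and $\Phi_T\ge0$. To bound $\Phi_{t+1}-\Phi_t$, we sum \eqref{eq:same} and \eqref{eq:switch} over $i$. The constants contribute $-(R_t-1)/2$. We group the other terms by runs.

Consider a run with label $e$ that is neither first nor last. Let it contain $y_i,\ldots,y_j$, and write $h_l=h_{X_t(y_l)}(e)$. By the triangle inequality, its contribution is at most
\begin{equation}
\varepsilon_-h_i+\varepsilon_+h_j-|h_i-h_j|.\label{eq:run}
\end{equation}
Here the sign $\varepsilon_-$ is positive exactly when $e\in X_t(y_{i-1})$, and $\varepsilon_+$ is positive exactly when $e\in X_t(y_{j+1})$. If either sign is negative, \eqref{eq:run} is at most zero.

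Suppose both signs are positive. Since $e$ is not removed at $y_{i-1}$ or $y_{j+1}$, the territory $I_{t+1}(e)$ contains these two levels but not $y_i$. By (ii), $e$ is a free head. Free heads are interchangeable, so the second coordinate of the score forces the heads in any $X_t(y)$ or $X_{t+1}(y)$ to be the largest ones. A removed head is therefore the smallest label of its class. Thus $h_i=h_j=0$, and \eqref{eq:run} is zero.

The first and last runs each have at most one boundary term, so each contributes at most $k-1$. Altogether,
\[
\Phi_{t+1}-\Phi_t\le2(k-1)-\tfrac12(R_t-1).
\]
Summing over $t$ gives $\sum_t(R_t-1)\le4(k-1)T$, which is (iv).
\end{proof}

\begin{remark}
The rule of \cite[Theorem 1]{gg} is an instance of (iii). Let $k=2$ and $\tau<t$, and let $x_\tau$ lie between $x_t$ and $x_{t+1}$. At time $t+1$, the only class of finite drift containing $\tau$ is $\{\tau,t+1\}$. By \eqref{eq:class},
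\[
\omega_{t+1}(\{t,t+1\})+|x_t-x_\tau|\le\omega_t(\{\tau,t\})+|x_{t+1}-x_t|=\omega_{t+1}(\{\tau,t+1\}).
\]
So $\tau$ is replaceable, and its territory is empty from then on.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}
The number of survivors can be linear in $T$, so we charge the running time to their changes. The territories are used only in the analysis.

\subsection{Evaluating the Work Function}
\begin{lemma}\label{lem:query}
Given a multiset $Z$ of $k+1$ reals, all values $w_t(Z-z)$ with $z\in Z$ can be computed from the tree in $O(k^4\log T)$ worst-case time.
\end{lemma}
\begin{proof}
Insert the points of $Z$ as in Step 1, without rebalancing, and undo all changes at the end. This pushes or creates $O(k\log T)$ distinct nodes, at cost $O(k^3)$ each. The search paths of any $n$ of the points contain $O(n\log T+k)$ nodes in total.

We proceed recursively. The input is a multiset $Z$ of size $n$, together with the tables, on its search paths, of a function $v$ of $(n-1)$-multisets that satisfies \eqref{eq:plucker}. If $n=1$, then $v$ is the required number. Otherwise, divide $Z$ into halves $Z_1,Z_2$. Spreading the points of $Z_1$ one after another gives the tables of $v(\cdot,Z_1)$. A recursive call with this function and $Z_2$ returns $v(Z-z)$ for all $z\in Z_2$. The other half is symmetric.

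A call of size $n$ costs $O(k^2n(n\log T+k))$ apart from its subcalls. Starting from $n=k+1$, the total is $O(k^4\log T+k^4\log k)=O(k^4\log T)$.
\end{proof}

\begin{remark}
For fixed $k\ge2$, this query time is optimal among algorithms that use arithmetic and comparisons. Take $x_t=t$ with free heads. For $1\le y\le T-k+1$,
\[
w_T(y,T-k+2,\ldots,T)=T-k+\operatorname{dist}(y,\mathbb Z).
\]
Splitting into consecutive blocks attains this value. Conversely, if every channel has a sample, the drift is at least $T-k$ and the channels end at integers. Any other split has drift at least $T-k+1$. The function has $2(T-k)$ distinct affine pieces, so its evaluation needs $\Omega(\log T)$ comparisons in the worst case.
\end{remark}

\subsection{Arbitrary Inputs and $k$ Channels}
\begin{theorem}\label{thm:time}
In both versions, a deterministic algorithm outputs each $L_t$ before reading $x_{t+1}$, and outputs an optimal split at the end, in $O(k^4T\log T)$ total time. At any time, it can evaluate $w_t$ at any $k$-multiset of reals in $O(k^4\log T)$ additional time.
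\end{theorem}
\begin{proof}
\emph{Updates.} We count the nodes opened for $w_t$. The same count applies to each $w_t^{(j)}$ with $j<k$. By \eqref{eq:step},
\[
D_t(y)=w_t(y^k)-w_{t+1}(y^k)+|y-r|.
\]
By Theorem \ref{thm:main}(i), this equals $\ell(e_t(y),y)$ plus a constant on any interval where $X_t$ and $X_{t+1}$ are constant. Since $D_t$ is continuous, $D_t-\ell(e,\cdot)$ is constant on the closure of each run with label $e$. Therefore, if a node with window $[p,q]$ fails \eqref{eq:test}, one of the following holds.
\begin{itemize}
\item The interval $(p,q)$ contains a boundary between runs of $e_t$. By Theorem \ref{thm:main}(iv), there are $O(kT)$ such boundaries over all $t$.
\item On $(p,q)$, the map $e_t$ equals one label $\tau$ with $x_\tau\in(p,q)$. Then $\tau$ leaves $X_t(x_\tau)$, which happens at most once per label.
\item On $(p,q)$, the map $e_t$ equals one free head. Then a head leaves $X_t(c)$, where $c$ is the key of the node. This happens at most $k$ times per key.
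\end{itemize}
At any time, a point is interior to $O(\log T)$ windows. So the three cases account for $O(kT\log T)$, $O(T\log T)$ and $O(kT)$ openings, respectively. The search paths add $O(T\log T)$. There are at most $k$ stored functions, so Proposition \ref{prop:update} bounds the total update time by $O(k^4T\log T)$.

\emph{Evaluations.} To find $w_t(Y)$, add any point to $Y$ and use Lemma \ref{lem:query}.

\emph{Prefix optima.} We maintain a minimizer $Y_t$ of $w_t$, starting from $0^k$ or from the anchors. By \eqref{eq:step} and the Lipschitz property, $w_{t+1}=w_t$ on multisets containing $r$, and $L_{t+1}$ is the minimum of $w_t$ over these multisets. Let $Y'\ni r$ attain it. Lemma \ref{lem:exchange}(b) gives $y\in Y_t$ with
\[
w_t(Y_t-y+r)\le w_t(Y')+w_t(Y_t)-w_t(Y'-r+y)\le L_{t+1}.
\]
Hence one call to Lemma \ref{lem:query} with $Z=(Y_t,r)$, made before the update, yields $L_{t+1}$ and $Y_{t+1}$.

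\emph{Backtracking.} We log all changes to the tree. At the end, give each channel one point of $Y=Y_T$. For $t=T,\ldots,1$, undo update $t$ and use Lemma \ref{lem:query} to find $y\in Y$ with
\[
w_t(Y)=w_{t-1}(Y-y+x_t)+|y-x_t|.
\]
Assign sample $t$ to the channel holding $y$, and replace its point by $x_t$. Finally, attach the heads by a matching that attains $w_0(Y)$. The equalities telescope, so the resulting drift is at most $w_T(Y_T)=L_T$.
\end{proof}

\subsection{Servers on the Line}
\begin{corollary}
The work function algorithm for $k$ servers on the real line can be executed exactly in $O(k^4\log T)$ amortized time per request.
\end{corollary}
\begin{proof}
With its servers at $Y$, this algorithm answers the request $r$ with a server $y\in Y$ that minimizes $w_t(Y-y+r)+|y-r|$, where $w_t$ is the anchored work function. This takes one call to Lemma \ref{lem:query}, followed by one update from Theorem \ref{thm:time}.
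\end{proof}

\subsection{Arbitrary Inputs and Two Channels}
For the original problem, a list can replace the tree. Every entry that we scan past is eliminated by the crossing rule of \cite{gg}.

\begin{proposition}\label{prop:two}
For $k=2$ with free heads, all prefix optima can be computed sequentially, and an optimal split recovered, in $O(T)$ total time.
\end{proposition}
\begin{proof}
Let $S_t=\sum_{u=2}^t|x_u-x_{u-1}|$. As in \cite{gg}, equation \eqref{eq:class} gives $\omega_t(\{\tau,t\})=S_t+M_\tau$ for $0\le\tau<t$, where $M_0=0$ and
\[
M_t=W_t(x_{t+1})-|x_{t+1}-x_t|,\qquad W_t(y)=\min\Big\{0,\ \min_{1\le\tau<t}\big(M_\tau+|y-x_\tau|\big)\Big\}.
\]
Thus $L_t=S_t+\min_{0\le\tau<t}M_\tau$, and it suffices to compute each $M_t$ together with a minimizing index.

We keep a doubly linked list of indices, sorted by $x_\tau$, with a pointer to a gap where $x_t$ fits. It is empty at $t=1$. There are two invariants. Restricting the inner minimum to the list does not change $W_t$, and all listed pairs satisfy $|M_\tau-M_\sigma|\le|x_\tau-x_\sigma|$. By the second invariant, $M_\tau-x_\tau$ is nonincreasing along the list and $M_\tau+x_\tau$ is nondecreasing. So $W_t(y)$ is attained by $0$ or by a list neighbor of $y$.

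Given $r=x_{t+1}$, walk from the pointer to the nearest gap where $r$ fits, and compute $M_t$ from the neighbors. Every listed $\tau$ satisfies
\begin{equation}
M_t\le M_\tau+|r-x_\tau|-|r-x_t|\le M_\tau+|x_\tau-x_t|.\label{eq:two}
\end{equation}
Call $\tau$ dominated if $M_\tau\ge M_t+|x_\tau-x_t|$. By the monotonicity above, the dominated entries on each side of the old pointer are consecutive and start at the pointer. Delete them by scanning outward until the first failure on each side, and insert $t$. The first invariant follows from the triangle inequality. The second follows from \eqref{eq:two} and the fact that no dominated entry remains.

An entry passed by the walk lies between $x_t$ and $r$, so the first inequality in \eqref{eq:two} shows that it is dominated. Hence $r$ now fits next to $t$, and the step costs $O(1)$ plus a constant per deletion. Each index is deleted at most once, so the total time is $O(T)$. The stored minimizing indices give the successive channel changes of an optimal split, in reverse order.
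\end{proof}

\section{Conclusion}\label{sec:conc}
We characterized the samples that can be eliminated when a time series is split into $k$ channels, and showed that the survivors undergo $O(kT)$ changes on every input. This gives exact sequential splitting in $O(k^4\log T)$ amortized time per sample, and two channels need only constant amortized time. For $k\ge3$, the gain is in the sequential problem; for one batch instance with large $k$, the methods of \cite{rss} have better bounds. The logarithm is necessary for evaluating the work function. We do not know whether it is necessary for the prefix optima alone when $k\ge3$, or how far the factor $k^4$ can be reduced.

\end{document}
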